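# Exact rates for the source densities in independent component analysis with sensor noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Without noise, the source densities in independent component analysis (ICA) can be estimated at one-dimensional rates. We determine what happens when each sensor adds independent noise with a known, ordinary smooth distribution and regular tails. The sources are scalar, with densities that are bounded below on a known interval and have Hölder smoothness $\alpha_j\ge1$. For each fixed mixing matrix, the minimax Hellinger rate for source $j$ is $n^{-\alpha_j/(2\alpha_j+2\kappa_j+1)}$. Here $\kappa_j$ is the smallest weighted number of noise terms and other sources in a combination of sensors that contains source $j$. For $d$ sensors with Laplace noise, $\kappa_j=d+1$ for almost every matrix, so the curse of dimensionality returns. Unmixing first and then deconvolving each coordinate is polynomially worse still. The lower bound holds when the matrix and the other sources are known. It is attained, with no logarithmic loss, by an estimator that knows neither these nor the smoothness levels. When the $\kappa_j$ are equal and all $\alpha_j>1$, a random spline posterior of sufficiently high order attains the rate for the joint density up to a logarithmic factor.

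**Keywords and phrases:** Adaptive estimation, deconvolution, independent component analysis, minimax lower bound, posterior contraction rate, uncertainty principle.

## 1. Introduction

In noisy independent component analysis (ICA), $d\ge2$ sensors record linear combinations of independent sources $S=(S_1,\dots,S_d)^T$, and each sensor makes its own error. The data are $n$ independent copies of
$$X=WS+E, \tag{1}$$
where the mixing matrix $W$ is invertible and the noise $E$ is independent of $S$. We write $w_j$ for the columns of $W$ and $a_j^T$ for the rows of $A=W^{-1}$. The goal is to estimate the source densities $g_1,\dots,g_d$.

When $E=0$, independence removes the effect of the dimension on the rate (Samarov and Tsybakov, 2004). Shen, Ning and Yuan (2016) studied a Bayesian version that adapts to unknown smoothness. For scalar sources, their contraction rate is $\max_jn^{-\alpha_j/(2\alpha_j+1)}$ up to logarithms. They ended by asking for the corresponding rate in model (1).

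Much of the work on noisy ICA treats other targets, such as the matrix (Kumar et al., 2024) or the density of $X$ (Amato et al., 2010). Two other lines of work are closer to our problem. The first is deconvolution. If the characteristic function of the noise decays with exponent $\nu$, the univariate rate is $n^{-\alpha/(2\alpha+2\nu+1)}$ (Fan, 1991). Comte and Lacour (2013) treated unstructured multivariate densities. Rebelles (2016) obtained better rates under independence of groups of coordinates, which corresponds to $W=I$.

The second line starts from the identity of Kotlarski (1967) and recovers latent densities from logarithmic derivatives of a characteristic function (Li and Vuong, 1998). Bonhomme and Robin (2010) extended this method to linear factor models and allowed a choice of the frequency direction. They proved upper bounds for known loadings and nonvanishing characteristic functions. To our knowledge, the dependence of the minimax rate on $W$ has not been determined.

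We determine it under the source assumptions that Shen, Ning and Yuan used for random series priors: Hölder densities bounded below on $[0,1]$. We require smoothness at least one and known, ordinary smooth noise with regular tails. For Laplace noise, the degree of ill-posedness for source $j$ is
$$\kappa_j=\min_{t:\,w_j^Tt\ne0}\big\{2\|t\|_0+\|W^Tt\|_0-1\big\},$$
where $\|\cdot\|_0$ counts nonzero entries. The rate is thus set by a discrete uncertainty principle for $W$. Since $\kappa_j=d+1$ for almost every $W$, no method extends the dimension-free rate to model (1). We also show that it can be optimal to leave other sources in the signal, although their densities are unknown, because cancelling them brings in the noise of more sensors. Finally, for almost every $W$ and smoothness above one, a random series posterior attains the optimal rate for the joint density up to a logarithmic factor.

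Section 2 describes the setting, the estimator and the prior. Section 3 states the rates, and Section 4 evaluates them for several matrices. Section 5 discusses limitations. The Appendix contains the proofs.

## 2. Method

### 2.1. Statistical setting

Fix $L\ge2$ and an integer $q\ge2$. We write $\mathcal Ff(u)=\int f(y)e^{-\mathrm iu^Ty}dy$, and $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance. Characteristic functions are denoted by $\varphi$. We use the following conditions.

**(A1) Sources.** Each $g_j$ lies in $\mathcal G(\alpha_j)$. Here $\mathcal G(\alpha)$ is the class of densities $g\ge1/L$ on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

**(A2) Matrix.** $A$ lies in the compact set $\mathcal A$ of matrices with rows of unit length and $\|A^{-1}\|\le L$.

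**(A3) Noise smoothness.** The coordinates of $E$ are independent, with known densities $h_1,\dots,h_d$. For some $\nu_1,\dots,\nu_d>1/2$,
$$|\varphi_E(t)|\asymp N(t)^{-1},\qquad N(t)=\prod_{l=1}^d(1+|t_l|)^{\nu_l},\qquad t\in\mathbb R^d.$$

**(A4) Noise tails.** Each $h_l$ is bounded away from zero on compact sets. Outside some compact set it has $\lceil\nu_l\rceil$ continuous derivatives, each bounded in absolute value by a multiple of $h_l$.

Conditions (A3) and (A4) hold for Laplace noise, with $\nu_l=2$, and for symmetric gamma noise with any $\nu_l>1/2$.

For $\gamma>1/2$, define
$$\kappa_j(\gamma)=\min_{t:\,w_j^Tt\ne0}\Big\{\sum_{l:\,t_l\ne0}\nu_l+\gamma\,\#\{i\ne j:w_i^Tt\ne0\}\Big\},\qquad\kappa_j=\kappa_j(1). \tag{2}$$
The expression in braces charges $\nu_l$ for each noise term in $t^TX$ and $\gamma$ for each source other than $S_j$. The value $\gamma=1$ corresponds to the jumps of the source densities at $0$ and $1$.

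### 2.2. Estimator construction

Let $R=L\sqrt d$, so that $WS\in[-R,R]^d$. Fix a real $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on this cube. For a probability measure $Q$ and a smooth function $f$ of $y\in\mathbb R^d$, put
$$Q[f]=(2\pi)^{-d}\int\mathcal F(\chi f)(u)\,\frac{\varphi_Q(u)}{\varphi_E(u)}\,du.$$
If $P$ is the law of $X$, then $P[f]=\mathbb Ef(WS)$ by Fourier inversion. In step (B1), $Q$ is the empirical measure of the first half of the sample. In the other steps it is that of the second half. Steps (B2)–(B4) are carried out for each $j$.

**(B1) Matrix.** Let $m_Q(t)=Q[e^{t^Ty}]$ and $K_Q=m_Q\nabla^2m_Q-\nabla m_Q\nabla m_Q^T$. Choose $\hat A\in\mathcal A$ to minimize
$$\max_{|t|\le1}\max_{k\ne l}|(\hat AK_Q(t)\hat A^T)_{kl}|,$$
with row signs such that $\hat AQ[y]$ has nonnegative entries. Put $\hat W=\hat A^{-1}$. This is a variant of the method of Yeredor (2000).

**(B2) Direction.** For an integer $J\ge1$, let $T=\Lambda J$, where $\Lambda$ is a large constant. Define
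$$\omega(T)=\min_{v:\,\hat w_j^Tv=1}N(Tv)\prod_{i\ne j}(1+T|\hat w_i^Tv|).$$
Let $v$ be a minimizer, $\sigma=4L^2+2$, and $z(\xi)=\sigma\mathbf 1+\mathrm i\xi\hat W^Tv$. Put
$$\hat H(\xi)=\frac{Q[(\hat Ay)_j\,e^{-z(\xi)^T\hat Ay}]}{Q[e^{-z(\xi)^T\hat Ay}]},\qquad|\xi|\le T.$$

**(B3) Least squares.** Let $\mathcal P_J$ be the space of piecewise polynomials of degree less than $q$ on $J$ equal subintervals of $[0,1]$. Write $F(z)=\int_0^1f(s)e^{-zs}ds$. Let $\hat g_{j,J}$ minimize
$$\int_{-T}^T|F'(\sigma+\mathrm i\xi)+\hat H(\xi)F(\sigma+\mathrm i\xi)|^2d\xi$$
over $f\in\mathcal P_J$ with $\int f=1$.

**(B4) Resolution.** Let $\mathcal J$ consist of the powers of two $J\ge\log^2n$ for which $T\omega(T)\le\sqrt n/\log^2n$. Put $V_J=\omega(\Lambda J)\sqrt{J/n}$ and
$$D_J=\max_{J'\in\mathcal J,\ J'\ge J}\big(\|\hat g_{j,J}-\hat g_{j,J'}\|_2-C_0V_{J'}\big)_+.$$
Following Goldenshluger and Lepski (2011), let $\hat J$ minimize $D_J+C_0V_J$ over $\mathcal J$. The estimator $\hat g_j$ is the $L^2$ projection of $\hat g_{j,\hat J}$ onto the densities on $[0,1]$.

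Minimizers are chosen measurably, and the output is the uniform density if a step is undefined.

The ratio $\hat H$ estimates $-G_j'/G_j$, where $G_j$ is the Laplace transform of $g_j$. The transforms of the other sources cancel, as in Kotlarski's identity. The shift by $\sigma$ avoids their zeros; Belomestny and Goldenshluger (2021) used such a shift to avoid zeros of the noise transform.

### 2.3. Prior construction

We use the random series prior of Shen, Ning and Yuan (2016), with the identity link and the likelihood of model (1).

**(C1) Matrix.** The rows of $A$ are independent and uniform on the unit sphere, conditioned on $A\in\mathcal A$.

**(C2) Sources.** Independently for each $j$, let $J_j-1$ have a fixed Poisson distribution. Given $J_j$, the density $g_j$ is a mixture of the B-spline densities of order $q$ on $J_j$ equal subintervals of $[0,1]$, with $\mathrm{Dir}(1,\dots,1)$ weights.

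## 3. Main results

### 3.1. Lower bound

**Theorem 1.** *Suppose that (A2)–(A4) hold. Fix $j$, $\alpha>0$, $\gamma>1/2$, and densities $g_i$, $i\ne j$, on $[0,1]$ with $|\mathcal Fg_i(\xi)|\lesssim(1+|\xi|)^{-\gamma}$. There is $c>0$ such that, for all $n$,*
$$\inf_{\tilde g}\sup_{g_j\in\mathcal G(\alpha)}\mathbb P\Big\{d_H(\tilde g,g_j)\ge c\,n^{-\alpha/(2\alpha+2\kappa_j(\gamma)+1)}\Big\}\ge\frac13.$$
*The infimum includes estimators that use $W$, $\alpha$ and the densities $g_i$, $i\ne j$.*

Integration by parts shows that every density in $\mathcal G(\alpha_i)$ with $\alpha_i\ge1$ satisfies the hypothesis with $\gamma=1$. If instead $\gamma\ge\sum_l\nu_l$, the minimum in (2) is attained at $t=a_j$ and equals
$$\kappa_j^0=\sum_{l:\,a_{jl}\ne0}\nu_l.$$

The law of $a_j^TX=S_j+a_j^TE$ does not depend on the other sources. Taking these to be infinitely smooth in Theorem 1 therefore gives the following bound.

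**Corollary 1.** *Under (A2)–(A4), estimators based only on $a_j^TX_1,\dots,a_j^TX_n$ obey the bound of Theorem 1 with $\kappa_j^0$ in place of $\kappa_j(\gamma)$, whatever the other source densities are.*

### 3.2. Adaptive attainment of the bound

**Theorem 2.** *Suppose that (A2) and (A3) hold and that $\alpha_1,\dots,\alpha_d\in[1,q]$. There are choices of $\Lambda$ and $C_0$, depending only on $d$, $L$, $q$ and the noise, with the following property. For each fixed $W$ there is $M$ such that, with probability tending to one uniformly over (A1), the estimated sources can be labelled so that $\|\hat A-A\|\le n^{-1/2}\log n$ and*
$$d_H(\hat g_j,g_j)\le M\,n^{-\alpha_j/(2\alpha_j+2\kappa_j+1)},\qquad j=1,\dots,d.$$

Squared Hellinger distance is subadditive over products and cannot increase under marginalization. Hence, under (A1)–(A4) with all $\alpha_j\in[1,q]$, the minimax rate for the joint density of $S$ is exactly
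$$\max_j\,n^{-\alpha_j/(2\alpha_j+2\kappa_j+1)}.$$

### 3.3. Posterior contraction rate

**Theorem 3.** *Suppose that the true parameter $(W,g_1^0,\dots,g_d^0)$ and the noise satisfy (A1)–(A4), with $\|W\|<L$ and all $\alpha_j\in(1,q]$. Suppose that $\kappa_1=\dots=\kappa_d=\kappa\le q$, and let $\alpha=\min_j\alpha_j$. Under the prior (C1)–(C2), for a sufficiently large $M$, the posterior satisfies*
$$\Pi_n\Big\{\min_\pi d_H\Big(\bigotimes_jg_{\pi(j)},\bigotimes_jg_j^0\Big)>M\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+2\kappa+1)}\Big\}\to0$$
*in probability. The minimum is over permutations.*

The $\kappa_j$ are equal for almost every $W$, as the next section shows. The condition $\kappa\le q$ holds whenever $q\ge\sum_l\nu_l$.

## 4. Examples

First, suppose that every square submatrix of $W$ is nonsingular, as is the case for almost every $W$. If $t$ has $m$ nonzero entries, then $W^Tt$ has at most $m-1$ zeros. Conversely, any $m$ sensors can be combined to cancel $m-1$ sources other than $S_j$, and the combination still contains $S_j$. Ordering the sensors so that $\nu_1\le\dots\le\nu_d$, we obtain
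$$\kappa_j=\min_{1\le m\le d}(\nu_1+\dots+\nu_m+d-m)=\nu_1+\sum_{l\ge2}\min(\nu_l,1).$$
This exceeds $d/2$ for every noise law allowed by (A3).

For the next two examples, take Laplace noise. Let $W$ be lower bidiagonal with nonzero entries on both diagonals. For $j\ge2$, sensor $j$ records just two sources, and no sensor records $S_j$ alone. Thus $\kappa_j=3$, although $a_j$ has $j$ nonzero entries.

Finally, let $W$ be the orthogonal Walsh–Hadamard matrix of size $d=2^{2m+1}$. The inequality $\|W^Tt\|_\infty\le(\|t\|_0/d)^{1/2}|t|$ gives $\|t\|_0\|W^Tt\|_0\ge d$, as in Donoho and Stark (1989). Hence $\kappa_j\ge2\sqrt{2d}-1$. Equality is attained by restricting the $j$th character to a subgroup of order $2^m$.

For Laplace noise the results are as follows.

| Mixing matrix | Optimal index $\kappa_j$ | Index $\kappa_j^0$ after unmixing |
|---|---|---|
| Identity | $2$ | $2$ |
| Lower bidiagonal, $j\ge2$ | $3$ | $2j$ |
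| Walsh–Hadamard, $d=2^{2m+1}$ | $2\sqrt{2d}-1$ | $2d$ |
| All minors nonzero | $d+1$ | $2d$ |

In the last three cases, Corollary 1 shows that deconvolving the unmixed coordinate loses a power of $n$.

## 5. Discussion

With sensor noise, a dimension-free rate requires a combination of few sensors that contains the target and few other sources. This gives a further reason for interest in sparse mixing matrices.

Our upper bounds use the known support, the positivity of the densities at both endpoints, and smoothness at least one. Theorem 1 also holds for rougher target densities, but we have not proved that it is sharp there. The constants depend on $W$, since $\kappa_j$ is a discontinuous function of $W$. We have not treated dependent blocks, unknown or Gaussian noise, or the posterior when the $\kappa_j$ differ.

## Appendix: Proofs

Functions on $[0,1]$ are extended by zero, and $\|f\|_{(s)}^2=\int|\mathcal Ff(\xi)|^2(1+|\xi|)^{2s}d\xi$. We write $\lesssim$ for an inequality up to a constant independent of $n$ and $J$. In Lemmas 3–5 the constants depend only on $d$, $L$, $q$ and the noise.

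### A.1. The lower bound

**Lemma 1.** *For $\gamma>1/2$ and all $u_j\in\mathbb R$,*
$$\int_{\mathbb R^{d-1}}N(A^Tu)^{-2}\prod_{i\ne j}(1+|u_i|)^{-2\gamma}\,du_{-j}\lesssim(1+|u_j|)^{-2\kappa_j(\gamma)}.$$

*Proof.* Consider the $2d-1$ linear forms $(A^Tu)_l$, with weights $\nu_l$, and $u_i$, $i\ne j$, with weights $\gamma$. Denote them by $\ell_e$ and their weights by $\beta_e$. The integrand is $\prod_e(1+|\ell_e(u)|)^{-2\beta_e}$.

Given $u$, scan the forms in increasing order of $|\ell_e(u)|$. Keep a form if it is not in the span of the $j$th coordinate form and the forms already kept. This produces a set $\mathcal B$ of $d-1$ forms which, together with the $j$th coordinate form, is a basis. Let $b$ be the vector with $b_j=1$ on which all forms in $\mathcal B$ vanish.

Each discarded form $\ell_e$ is $\ell_e(b)$ times the $j$th coordinate form, plus a combination of kept forms that preceded it. The coefficients come from a finite set, so
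$$|\ell_e(b)|\,|u_j|\lesssim|\ell_e(u)|.$$
By (2) with $t=A^Tb$, the forms with $\ell_e(b)\ne0$ have total weight at least $\kappa_j(\gamma)$. The integrand is therefore at most a constant times
$$(1+|u_j|)^{-2\kappa_j(\gamma)}\prod_{e\in\mathcal B}(1+|\ell_e(u)|)^{-2\beta_e}.$$
For fixed $u_j$, the forms in $\mathcal B$ are affine coordinates for $u_{-j}$. The last product has a bounded integral because $2\beta_e>1$. Summing over the finitely many possible sets $\mathcal B$ completes the proof. □

Let $h$ be the density of $E$. Put $\underline h_l(x)=\inf_{|y|\le R}h_l(x-y)$ and $\underline h=\bigotimes_l\underline h_l$. Whenever $A\in\mathcal A$ and $S\in[0,1]^d$, the density of $X$ is at least $\underline h$.

**Lemma 2.** *Under (A3) and (A4), every $\Delta\in L^2$ supported in $[-R,R]^d$ satisfies*
$$\int\frac{(\Delta*h)^2}{\underline h}\lesssim\int|\mathcal F\Delta|^2N^{-2}. \tag{3}$$
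*Suppose that $\Delta(y)=|\det A|\,r(a_j^Ty)\prod_{i\ne j}g_i(a_i^Ty)$, with $r\in L^2[0,1]$ and the $g_i$ as in Theorem 1. Then the right side of (3) is $\lesssim\|r\|_{(-\kappa_j(\gamma))}^2$.*

*Proof.* Take $\eta\in C_c^\infty(\mathbb R)$ equal to one on $[-R,R]$. We claim that
$$f\mapsto\{(\eta f)*h_l\}/\sqrt{\underline h_l}$$
is bounded from $\|\cdot\|_{(-\nu_l)}$ to $L^2$. On a compact set we have $\underline h_l\gtrsim1$. The bound there follows from (A3), Plancherel's theorem, and the boundedness of multiplication by $\eta$ on Sobolev spaces.

For large $|x|$, the inequality $|h_l'|\lesssim h_l$ gives $h_l(x-y)\asymp h_l(x)\asymp\underline h_l(x)$ for $y$ in the support of $\eta$. By duality and (A4),
$$|(\eta f)*h_l(x)|\lesssim\|f\|_{(-\nu_l)}\|\eta\,h_l(x-\cdot)\|_{(\nu_l)}\lesssim\|f\|_{(-\nu_l)}h_l(x).$$
Since $h_l$ is integrable, the claim follows. A tensor product of bounded operators between Hilbert spaces is bounded, which proves (3).

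For the last assertion, substitute $t=A^Tu$, use $\mathcal F\Delta(A^Tu)=\mathcal Fr(u_j)\prod_{i\ne j}\mathcal Fg_i(u_i)$, and apply Lemma 1. □

*Proof of Theorem 1.* We use Assouad's method (Tsybakov, 2009). Write $\kappa=\kappa_j(\gamma)$ and $J=\lceil n^{1/(2\alpha+2\kappa+1)}\rceil$. Let $\psi$ be the derivative of order $\lceil\kappa\rceil$ of a nonzero function in $C_c^\infty(0,1)$. For a small constant $\epsilon$, the functions
$$g_\theta(s)=1+\epsilon J^{-\alpha}\sum_{k=0}^{J-1}\theta_k\psi(Js-k),\qquad\theta\in\{-1,1\}^J,$$
belong to $\mathcal G(\alpha)$. If $\theta$ and $\theta'$ differ in one coordinate, then
$$\|g_\theta-g_{\theta'}\|_{(-\kappa)}^2\le4\epsilon^2J^{-2\alpha-2}\int|\mathcal F\psi(\xi/J)|^2|\xi|^{-2\kappa}d\xi\lesssim\epsilon^2J^{-2\alpha-2\kappa-1}\le\epsilon^2/n.$$
By Lemma 2, the chi-squared divergence between the two laws of $X$ is $\lesssim\epsilon^2/n$. For small $\epsilon$, the two laws of the sample are then within $1/10$ in total variation.

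With $\theta$ uniform, every estimator of $\theta$ consequently makes at least $0.45J$ sign errors in expectation. It makes at most $J$ errors, so it makes at least $J/10$ with probability at least $1/3$.

Given $\tilde g$, choose on each subinterval the sign for which $\sqrt{g_\theta}$ is closer to $\sqrt{\tilde g}$ in $L^2$. Each wrong sign contributes at least a constant times $\epsilon^2J^{-2\alpha-1}$ to $d_H^2(\tilde g,g_\theta)$. The theorem follows. □

### A.2. Deterministic stability bounds

Throughout this subsection, $P$ is the law of $X$ under (A1)–(A3) with all $\alpha_j\in[1,q]$. In particular, each $g_j$ lies in $\mathcal G(1)$.

**Lemma 3.** *Let $Q$ be a probability measure. Suppose that $m_Q-m_P$ and its derivatives up to order two are bounded by a sufficiently small $\delta$ on the unit ball. Then every $\hat A$ allowed in (B1) satisfies $\|\hat A-A\|\lesssim\delta$ after a permutation of its rows.*

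*Proof.* Let $\lambda_j$ be the cumulant generating function of $S_j$. Then
$$K_P(t)=m_P(t)^2\,W\operatorname{diag}\{\lambda_j''(w_j^Tt)\}W^T.$$
The criterion in (B1) is $O(\delta)$ at $A$, and hence at $\hat A$. With $B=\hat AW$, it follows that
$$\Big|\sum_jB_{kj}B_{lj}\lambda_j''(u_j)\Big|\lesssim\delta\qquad(k\ne l,\ |u|\le d^{-1/2}).$$

If $\lambda_j''$ were constant on an interval, analyticity would make $S_j$ Gaussian, which it is not. Since $\mathcal G(1)$ is compact in the uniform norm, the oscillation of $\lambda_j''$ on $[-d^{-1/2},d^{-1/2}]$ is bounded below. Varying one coordinate of $u$ at a time gives $|B_{kj}B_{lj}|\lesssim\delta$ for all $j$ and all $k\ne l$.

The rows of $BA$ have unit length and $\|A\|\le\sqrt d$, so each row of $B$ has an entry of modulus at least $1/d$. The other entries in its column are $O(\delta)$. Thus, after a permutation of rows, $B$ is diagonal up to $O(\delta)$. The unit row lengths give $|B_{kk}|=1+O(\delta)$. Finally, $0\le(\hat AQ[y])_k=B_{kk}\mathbb ES_k+O(\delta)$ and $\mathbb ES_k\ge1/(2L)$, so $B_{kk}>0$. □

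For $g\in\mathcal G(1)$ with Laplace transform $G$, put $H=-G'/G$. The distributional derivative of $g$ is
$$\mu=g(0)\delta_0+g'(s)1_{(0,1)}(s)\,ds-g(1)\delta_1,$$
and its Laplace transform is $zG(z)$. For $x\ge\sigma-2=4L^2$,
$$\int e^{-xs}\,d|\mu-g(0)\delta_0|(s)\le\frac{2L}x\le\frac{g(0)}2. \tag{4}$$
Hence $zG(z)$ is bounded and bounded away from zero on $\operatorname{Re}z\ge\sigma-2$. By Cauchy's estimates,
$$|G(z)|\asymp|z|^{-1},\qquad|H(z)|+|H'(z)|\lesssim1\qquad(\operatorname{Re}z\ge\sigma-1). \tag{5}$$

The next lemma shows that the equation solved in (B3) is well posed. Its proof uses the jumps at both endpoints.

**Lemma 4.** *If $f\in L^2[0,1]$ and $\int f=0$, then*
$$\|f\|_2^2\lesssim\int_{\mathbb R}|(F'+HF)(\sigma+\mathrm i\xi)|^2d\xi.$$

*Proof.* By (4) and a Neumann series, $f=\mu*u$ for a function $u$ on $(0,\infty)$ with $e^{-(\sigma-2)s}u(s)\in L^2$. Its Laplace transform $U$ satisfies $F=zGU$, so
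$$F'+HF=G\,(F/G)'=zG\,(U'+U/z).$$
The last factor is the Laplace transform of $r(s)=\int_0^su-su(s)$. By (5) and Plancherel's theorem, it suffices to prove $\|f\|_2\lesssim\|r\|_{L^2(0,2)}$.

Let $\bar u(s)=s^{-1}\int_0^su$. Then $\bar u'=-r/s^2$ and $u=\bar u-r/s$. Put $\lambda=\bar u(2)$, $u_0=(u-\lambda)1_{(0,\infty)}$ and $\eta=1/(2L^2)$. The two identities give
$$\|u_0\|_{L^2(\eta,2)}\lesssim\|r\|_{L^2(0,2)}.$$

Since $\mu*1_{(0,\infty)}=g$, we have $f-\lambda g=\mu*u_0$. This function vanishes beyond $1$. Hence, for almost every $s\in(0,\eta)$,
$$g(1)u_0(s)=g(0)u_0(s+1)+\int_0^1g'(y)u_0(s+1-y)\,dy.$$
The integral is at most $L\|u_0\|_{L^1(0,2)}$ in modulus. Therefore
$$L^{-1}\|u_0\|_{L^2(0,\eta)}\le L\eta\|u_0\|_{L^2(0,\eta)}+C\|u_0\|_{L^2(\eta,2)}.$$
As $L\eta=1/(2L)$, the first term on the right can be absorbed. We obtain
$$\|f-\lambda g\|_2\lesssim\|u_0\|_{L^2(0,2)}\lesssim\|r\|_{L^2(0,2)}.$$
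The same bound holds for $|\lambda|=|\int(f-\lambda g)|$, which completes the proof. □

For a probability measure $Q$, define
$$Z(t)=\int(1+|u|)^{-d-1}\,|\varphi_Q-\varphi_P|(u-t)\,du.$$

**Lemma 5.** *There are constants $\Lambda$ and $c_0>0$ with the following property. Apply (B2) and (B3) to any probability measure $Q$ and any $\hat A\in\mathcal A$ with $\|\hat A-A\|\le\delta$. Suppose that*
$$T\omega(T)\Big\{\delta+\sup_{|\xi|\le T}Z(\xi v)\Big\}\le c_0. \tag{6}$$
*Then the denominator of $\hat H$ does not vanish, and every minimizer in (B3) satisfies*
$$\|\hat g_{j,J}-g_j\|_2\lesssim J^{-\alpha_j}+\omega(T)\Big\{\delta+\Big(\int_{-T}^TZ(\xi v)^2d\xi\Big)^{1/2}\Big\}.$$

*Proof.* Let $c=\hat W^Tv$, so that $c_j=1$ and $|v|\ge1/L$. We have $\prod_{i\ne j}(1+T|c_i|)\ge|c|$ and $N(Tv)\gtrsim\sqrt T$. Hence
$$|c|\sqrt T\lesssim\omega(T). \tag{7}$$

We first evaluate $\hat H$ with $P$ in place of $Q$. Put $B=\hat AW=I+O(\delta)$ and $\tilde z=B^Tz(\xi)$. Then $|\tilde z-z(\xi)|\lesssim\delta(1+|\xi|)|c|$. By (6) and (7), this difference is at most one if $c_0$ is small. The denominator equals $\prod_iG_i(\tilde z_i)$. By (5), its modulus is at least a constant times
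$$(1+|\xi|)^{-1}\prod_{i\ne j}(1+T|c_i|)^{-1}.$$
The ratio equals
$$\sum_iB_{ji}H_i(\tilde z_i)=H_j(\sigma+\mathrm i\xi)+O\{\delta(1+|\xi|)|c|\},$$
and is bounded.

Both test functions in (B2) have the form $b(y)e^{-\mathrm it^Ty}$ with $t=\xi v$, where $\chi b$ ranges over a bounded subset of $C_c^\infty$. Since $N(u-t)\le N(u)N(t)$,
$$\big|(Q-P)[b\,e^{-\mathrm it^Ty}]\big|\lesssim\int|\mathcal F(\chi b)(u)|\,N(u-t)\,|\varphi_Q-\varphi_P|(u-t)\,du\lesssim N(Tv)Z(\xi v).$$
Relative to the denominator under $P$, this error is $\lesssim(1+|\xi|)\omega(T)Z(\xi v)\lesssim c_0$. So $\hat H$ is well defined, and
$$|\hat H(\xi)-H_j(\sigma+\mathrm i\xi)|\lesssim(1+|\xi|)\{\omega(T)Z(\xi v)+\delta|c|\}\lesssim c_0. \tag{8}$$

Next let $f\in\mathcal P_J$. Equivalence of polynomial norms on each subinterval gives $\|f(\cdot+x)-f\|_2^2\lesssim Jx\|f\|_2^2$ for $0<x\le1/J$. The same bound holds for the increments of $e^{-\sigma s}f(s)$ and $se^{-\sigma s}f(s)$. Averaging over $0<x<2/T$ and using Plancherel's theorem yields
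$$\int_{|\xi|>T}(|F|^2+|F'|^2)(\sigma+\mathrm i\xi)\,d\xi\lesssim\Lambda^{-1}\|f\|_2^2. \tag{9}$$

Let $\mathcal Tf=F'+\hat HF$, viewed as an element of $L^2[-T,T]$. By (5) and (8), $\mathcal T$ is bounded on $L^2[0,1]$. For $\Lambda$ large and $c_0$ small, Lemma 4, (8) and (9) give $\|\mathcal Tf\|\gtrsim\|f\|_2$ for all $f\in\mathcal P_J$ with integral zero.

The orthogonal projection $g^*$ of $g_j$ onto $\mathcal P_J$ has integral one and satisfies $\|g^*-g_j\|_2\lesssim J^{-\alpha_j}$. By the minimizing property,
$$\|\hat g_{j,J}-g^*\|_2\lesssim\|\mathcal T\hat g_{j,J}\|+\|\mathcal Tg^*\|\le2\|\mathcal Tg^*\|\lesssim J^{-\alpha_j}+\|\mathcal Tg_j\|.$$
Since $\mathcal Tg_j=(\hat H-H_j)G_j$, the result follows from (5), (7) and (8). □

We also need a bound on $\omega$. Let $t$ attain the minimum defining $\kappa_j$, and use $v=t/(\hat w_j^Tt)$ as a candidate in (B2). If $w_i^Tt=0$, then $\hat w_i^Tv=O(\delta)$. With constants depending on $W$, it follows that
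$$\omega(T)\lesssim T^{\kappa_j}\qquad\text{when }T\delta\text{ is sufficiently small}. \tag{10}$$

### A.3. The upper bounds

*Proof of Theorem 2.* For the empirical measure $Q$, each derivative of $m_Q$ on the unit ball is an average of bounded independent variables. Its mean is the corresponding derivative of $m_P$. Sobolev embedding therefore shows that $m_Q-m_P$ and its first two derivatives are uniformly $O_P(n^{-1/2})$. By Lemma 3, after relabelling,
$$\|\hat A-A\|\le\delta:=n^{-1/2}\log n$$
with probability tending to one. We condition on a first half of the sample for which this holds. This fixes $\mathcal J$ and the directions $v$.

We need two bounds on $Z$ for the second half. By Hoeffding's and Jensen's inequalities, $\sqrt nZ(t)$ is sub-Gaussian uniformly in $t$. Also, $Z(t')\lesssim Z(t)$ when $|t-t'|\le\sqrt d$. A union bound over lattice points gives
$$\sup_{|t|\le n}Z(t)\lesssim\sqrt{(\log n)/n}$$
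with probability tending to one. For $J\in\mathcal J$, (7) gives $|Tv|\lesssim T\omega(T)\le\sqrt n$. Thus (6) holds for all $J\in\mathcal J$ when $n$ is large.

For the second bound, put
$$I(u)=\frac nT\int_{-T}^T|\varphi_Q-\varphi_P|^2(u-\xi v)\,d\xi.$$
Its mean is bounded. Expanding the square into diagonal and off-diagonal sample terms gives
$$\operatorname{Var}I(u)\lesssim\frac1n+\frac1{T^2}\iint_{[-T,T]^2}\big|\varphi_P((\xi'-\xi)v)-\varphi_P(u-\xi v)\overline{\varphi_P(u-\xi'v)}\big|^2d\xi\,d\xi'.$$
By (A3), $|\varphi_P|^2\le|\varphi_E|^2$ has uniformly bounded integrals along lines. Since $|v|\ge1/L$, the variance is $\lesssim1/n+1/T$. By Minkowski's inequality, the same variance bound holds for $\int(1+|u|)^{-d-1}I(u)\,du$.

The sum of $1/n+1/T$ over $J\in\mathcal J$ tends to zero. Chebyshev's inequality and the Cauchy–Schwarz inequality now show that, with probability tending to one,
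$$\int_{-T}^TZ(\xi v)^2d\xi\lesssim T/n\qquad\text{for all }J\in\mathcal J.$$
As $\delta\le\sqrt{J/n}$ on $\mathcal J$, Lemma 5 yields
$$\|\hat g_{j,J}-g_j\|_2\le C_1(J^{-\alpha_j}+V_J),\qquad J\in\mathcal J,$$
where $C_1$ depends only on $d$, $L$, $q$ and the noise.

Take $C_0=2C_1$. Since $V_J$ is increasing, $D_J\le2C_1J^{-\alpha_j}$. Considering the cases $\hat J\le J$ and $\hat J>J$ in turn, the definition of $\hat J$ gives
$$\|\hat g_{j,\hat J}-\hat g_{j,J}\|_2\le2(D_J+C_0V_J).$$
Hence $\|\hat g_{j,\hat J}-g_j\|_2\lesssim J^{-\alpha_j}+V_J$ for every $J\in\mathcal J$.

Choose a power of two $J\asymp n^{1/(2\alpha_j+2\kappa_j+1)}$. Then $T\delta\to0$, so (10) gives $V_J\lesssim J^{-\alpha_j}$ and $T\omega(T)/\sqrt n\lesssim J^{1/2-\alpha_j}$. In particular, $J\in\mathcal J$ for large $n$. Projection onto the convex set of densities does not increase the $L^2$ error, and $d_H(\hat g_j,g_j)\le\sqrt L\,\|\hat g_j-g_j\|_2$. All the probability bounds are uniform over (A1). □

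*Proof of Theorem 3.* We first obtain a rate for the density of $X$ and then invert it, following the general approach of Knapik and Salomond (2018). Let $p_0$ be the true density of $X$, and put
$$J_n=\lceil(n/\log n)^{1/(2\alpha+2\kappa+1)}\rceil,\qquad\epsilon_n=J_n^{-\alpha-\kappa},$$
so that $n\epsilon_n^2\asymp J_n\log n$.

We use the following form of the general contraction theorem (Ghosal and van der Vaart, 2001, Theorem 2.1; 2017, Theorem 8.20). Suppose that:

- the prior gives mass at least $e^{-Cn\epsilon_n^2}$ to densities $p$ for which $\int p_0\log(p_0/p)$ and $\int p_0\log^2(p_0/p)$ are at most $C\epsilon_n^2$;
- a parameter set $\Theta_n$ has Hellinger $\epsilon_n$-entropy $O(n\epsilon_n^2)$;
- $\Pi(\Theta_n^c)\le e^{-C'n\epsilon_n^2}$, with $C'$ sufficiently large in terms of $C$.

Then the posterior probability of $\Theta_n\cap\{d_H(p,p_0)\le M_1\epsilon_n\}$ tends to one in probability, for some $M_1$.

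*Prior mass.* Let $g_j^*$ be the $L^2$ projection of $g_j^0$ onto the splines of order $q$ on $J_n$ intervals. It has integral one. Standard spline approximation (Schumaker, 2007) gives $\|g_j^*-g_j^0\|_2\lesssim J_n^{-\alpha}$. Since $\kappa\le q$, it also gives an $L^2[0,1]$ approximation error $\lesssim J_n^{-\kappa}\|f\|_{(\kappa)}$ for any $f$. Orthogonality and duality then yield
$$\|g_j^*-g_j^0\|_{(-\kappa)}\lesssim\epsilon_n.$$

Compare $g_j^*$ with the Schoenberg spline, whose coefficients in the partition-of-unity basis are values of $g_j^0$. That spline has a bounded derivative and lies within $O(J_n^{-1})$ of $g_j^*$ in $L^2$. By the $L^2$ stability of the B-spline basis, their coefficients differ by $O(J_n^{-1/2})$. So $g_j^*$ has positive coefficients for large $n$. The inverse inequality $\|f'\|_{L^2(0,1)}\lesssim J_n\|f\|_2$ for these splines gives $\|(g_j^*)'\|_{L^2(0,1)}\lesssim1$. Hence $|\mathcal Fg_j^*(\xi)|\lesssim(1+|\xi|)^{-1}$.

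Let $p^*$ be the density of $X$ under $(W,g_1^*,\dots,g_d^*)$. Replacing one source at a time and applying Lemma 2 with $\gamma=1$ gives
$$\int(p^*-p_0)^2/\underline h\lesssim\epsilon_n^2.$$

When all $J_j\le n$, the density of $WS$ has supremum and variation bounded by a power of $n$. Changing $A$ and the weights by $n^{-C_2}$, with $C_2$ large, therefore changes this density by at most $1/n$ in both $L^1$ and $L^2$. By (3), throughout such a neighbourhood of the parameter of $p^*$,
$$\int(p-p_0)^2/p\lesssim\epsilon_n^2.$$
This bounds both logarithmic divergences, because $\log x\le x-1$ and $x\log^2x\le(x-1)^2$. Under (C1)–(C2) the neighbourhood has probability at least $e^{-CJ_n\log n}$.

*Sieve.* Let $\Theta_n=\{\max_jJ_j\le M_2J_n\}$. Grids of mesh $n^{-C_2}$ show that its entropy is $O(J_n\log n)$. The Poisson tail gives $\Pi(\Theta_n^c)\le e^{-cM_2J_n\log n}$. The contraction theorem thus applies for large $M_2$.

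*Inversion.* Take any parameter $(\tilde A,\tilde g_1,\dots,\tilde g_d)\in\Theta_n$ whose law $Q$ has a density $p$ with $d_H(p,p_0)\le M_1\epsilon_n$. For this $Q$, the matrix $\tilde A$ makes the criterion in (B1) zero and satisfies the sign rule. Also $\|\varphi_Q-\varphi_P\|_\infty\lesssim\epsilon_n$. Lemma 3 gives $\|\tilde A-A\|\lesssim\epsilon_n$ after relabelling.

Fix $j$, and choose a multiple $J$ of $J_j$ in $[M_2J_n,2M_2J_n]$, so that $\tilde g_j\in\mathcal P_J$. Apply (B2) with $\hat A=\tilde A$. We have $\sup Z\lesssim\epsilon_n$, and by (10),
$$T\omega(T)\epsilon_n\lesssim J_n^{1-\alpha}\to0.$$
Thus (6) holds. Independence of the sources under $Q$ gives $\hat H(\xi)=-(\tilde G_j'/\tilde G_j)(\sigma+\mathrm i\xi)$. So $\tilde g_j$ is a minimizer in (B3), with criterion zero.

It remains to bound the integral in Lemma 5. Write
$$p-p_0=2\sqrt{p_0}(\sqrt p-\sqrt{p_0})+(\sqrt p-\sqrt{p_0})^2.$$
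Since $p_0$ is bounded, the first term has $L^2$ norm $O(\epsilon_n)$. The function $(1+|u|)^{-d-1}$ has bounded integrals along lines. By the Cauchy–Schwarz inequality and Plancherel's theorem, this term contributes $O(\epsilon_n^2)$ to $\int_{-T}^TZ(\xi v)^2d\xi$. The second term has $L^1$ norm $O(\epsilon_n^2)$ and contributes $O(T\epsilon_n^4)=O(\epsilon_n^2)$. Lemma 5 now gives
$$\|\tilde g_j-g_j^0\|_2\lesssim J_n^{-\alpha_j}+J_n^\kappa\epsilon_n\lesssim J_n^{-\alpha}.$$
The bound $g_j^0\ge1/L$ and the subadditivity of $d_H^2$ over products complete the proof. □
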